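# Optimal Exponents in the Lyapunov Characterization of Robust D-Stability with Application to Decentralized Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casasanta and Simpson-Porco proved that a real block $D$-stable matrix $A$ is robustly so exactly when a Lyapunov quantity $M=\sup_D\|P_DD\|$ is finite. We bound $M$ in terms of the real robustness margin $\mu$, the ratio $\kappa=\|A\|/\mu$, and the number $N$ of blocks, independently of the block sizes. With identity weight and a fixed bound $\kappa>1$ on the ratio, the worst case of $\mu M$ has exact order $N^{(2/\pi)\arccos(1/\kappa)}$. For fixed $N\ge2$ it has order $\kappa$, up to a squared logarithm. We also show that the spectral radius can replace the norm in the characterization, with bounds free of $N$. For stable LTI plants, we obtain an explicit gain threshold for decentralized integral control.

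## I. Introduction

$D$-stability asks that a matrix $A$ remain Hurwitz however its rows are rescaled by positive numbers. The block version rescales prescribed groups of rows together, and the robust version requires the property on a neighbourhood of $A$ [2]–[4]. These conditions govern multi-parameter singular perturbations [4] and integral controllers with independently tuned loops [5]. They can be expressed through structured singular values [6]; see [7] for a survey.

The closest work to ours is that of Casasanta and Simpson-Porco [1]. They showed that a block $D$-stable matrix is robustly block $D$-stable if and only if the Lyapunov solutions $P_D$ of the matrices $DA$ satisfy a uniform bound $\|P_DD\|\le M$. Their proof of necessity uses compactness and gives no upper estimate for $M$. They leave open how $M$ depends on the robustness margin and on the structure of the matrix, and they note that their gain threshold is consequently qualitative. For a single matrix, relations between Lyapunov solutions and stability radii are classical [8], [9]. The difficulty here is that the ratios between entries of $D$ are unbounded.

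*Contributions:* We strengthen the characterization of [1] in three ways.

1. Boundedness of the spectral radius of $P_DD$, or of its trace, already implies robustness. This quantity and the margin control each other with no dependence on dimension.
2. We give explicit upper bounds on $M$ in terms of $\|A\|$, the real margin, and the number of blocks.
3. We show that these bounds have the optimal exponent in each parameter when the other is fixed, for every partition with at least two blocks.

We then derive a gain threshold for decentralized integral control of stable plants that has no explicit dependence on the number of loops.

Several tools are borrowed. Sublinear estimates for chains of projections go back to McCarthy and Schwartz [10] and to Gurarii and Gurarii. They are developed for the Kreiss matrix theorem by Nikolski [11], and power weights provide the extremal examples there and in [12]. We prove the estimate we need by the Helson–Szegő argument [13], in the form of Cotlar and Sadosky [14]. We also use the Rademacher–Menshov dyadic splitting, Kolmogorov's argument for conjugate functions [15], and a Toeplitz symbol with a Fisher–Hartwig jump. The triangular limit of $P_DD$ under separated scales comes from [1].

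*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\rho$ is the spectral radius, and $\mathrm i^2=-1$. Real parts, imaginary parts and bars act entrywise, and $*$ is the conjugate transpose. For $\sigma\subset\mathcal I_N=\{1,\dots,N\}$, $A_{\sigma,\sigma}$ is the corresponding block principal submatrix. The spaces $H^p$ are the Hardy spaces of the disc, and $\int_{\mathbb T}$ is the mean over the unit circle.

## II. Review of Block D-Stability and Its Margin

Fix a partition $n=n_1+\dots+n_N$ and put
$$\mathcal D_{\rm blk}=\{\operatorname{blkdiag}(d_1I_{n_1},\dots,d_NI_{n_N})\mid d_1,\dots,d_N>0\}.$$

**Definition 1.** A matrix $A\in\mathbb R^{n\times n}$ is *block $D$-stable* when all matrices $DA$, $D\in\mathcal D_{\rm blk}$, are Hurwitz. Its *margin* is
$$\mu=\mu(A)=\inf\{\|B\| \mid B\in\mathbb R^{n\times n},\ A+B\text{ is not block $D$-stable}\}.$$
It is *robustly block $D$-stable* when $\mu>0$. In that case we set
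$$\kappa=\kappa(A)=\frac{\|A\|}{\mu},\qquad \theta=\arccos\frac1\kappa,\qquad \alpha=\alpha(\kappa)=\frac{2\theta}{\pi}.$$

Taking $B=-A$ shows that $\kappa\ge1$. Since $1-\alpha=\frac2\pi\arcsin\frac1\kappa$,
$$\frac{2}{\pi\kappa}\le1-\alpha\le\frac1\kappa. \tag{1}$$

Let $A$ be block $D$-stable and fix $Q=Q^{\sf T}>0$. Write $P_D>0$ for the solution of
$$A^{\sf T}DP_D+P_DDA=-Q, \tag{2}$$
and define
$$M=M(A)=\sup_{D\in\mathcal D_{\rm blk}}\|P_DD\|,\qquad m=\sup_{D\in\mathcal D_{\rm blk}}\rho(P_DD)\le M.$$
Because $\rho(P_DD)=\|D^{1/2}P_DD^{1/2}\|$, we have
$$|u^*P_DDv|\le m\,\|D^{-1/2}u\|\,\|D^{1/2}v\|,\qquad u,v\in\mathbb C^n. \tag{3}$$

**Proposition 1** ([1, Theorem 1] and its proof). *A block $D$-stable matrix has $\mu>0$ if and only if $M<\infty$. In that case $\mu M\ge\lambda_{\min}(Q)/2$.*

We will work with the resolvent
$$R_D(s)=(sD^{-1}-A)^{-1}=(sI-DA)^{-1}D.$$
If $B$ is real and $sD^{-1}-A-B$ is singular for some $\operatorname{Re}s\ge0$, then $\|B\|\ge\mu$. Part (i) below quantifies the inheritance property in [1, Proposition 2]. Part (ii) is the usual rank-one test for real stability radii [9].

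**Proposition 2.** *Let $\mu(A)>0$.*

(i) *For nonempty $\sigma\subset\mathcal I_N$, $\ \mu(A)\le\mu(A_{\sigma,\sigma})\le\|A_{\sigma,\sigma}^{-1}\|^{-1}$.*

(ii) *If $u,b\in\mathbb R^n$, $\operatorname{Re}s\ge0$, and $u^{\sf T}R_D(s)b$ is real, then $|u^{\sf T}R_D(s)b|\le\|u\|\|b\|/\mu$.*

*Proof.* (i) Let $\|B'\|<\mu(A)$, and extend $B'$ by zeros to an $n\times n$ matrix $B$. Send $d_i\to0$ for $i\notin\sigma$ in the Hurwitz matrix $D(A+B)$. The limit is block triangular, so $D_{\sigma,\sigma}(A_{\sigma,\sigma}+B')$ has spectrum in the closed left half-plane. Applying this to $B'+\delta D_{\sigma,\sigma}^{-1}$ with small $\delta>0$ places the spectrum in the open half-plane. For the second inequality, a real perturbation of norm $\|A_{\sigma,\sigma}^{-1}\|^{-1}$ makes $A_{\sigma,\sigma}$ singular.

(ii) If $c=u^{\sf T}R_D(s)b\ne0$, then $sD^{-1}-A-bu^{\sf T}/c$ annihilates $R_D(s)b\neq0$. ∎

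## III. Main Result: A Quantitative Lyapunov Characterization of Robust Block D-Stability

**Theorem 1.** *Let $A$ be block $D$-stable and fix $Q=Q^{\sf T}>0$. Then $A$ is robustly block $D$-stable if and only if $m<\infty$. In that case*
$$\frac{\lambda_{\min}(Q)}{7\sqrt\kappa}\le\mu m\le80\,\kappa^3\|Q\|, \tag{4}$$
*and both of the following hold:*
$$\mu M\le2^{15}\kappa^7\Big(1+\int_1^Nt^{\alpha-1}dt\Big)\|Q\|, \tag{5}$$
$$\mu M\le2^{9}\,\kappa N\ln^2(5\kappa)\,\|Q\|. \tag{6}$$

To state optimality, take $Q=I$ and treat $\kappa$ as a parameter. For the given partition, let
$$\mathcal M(\kappa)=\sup\{\mu(A)M(A)\mid \mu(A)>0,\ \kappa(A)\le\kappa\}.$$

**Theorem 2.** *Consider any partition with $N\ge2$ blocks, and let $\alpha=\frac2\pi\arccos\frac1\kappa$.*

(i) *For every $\kappa>1$,*
$$2^{-15}\,\frac{\kappa-1}{\kappa^3}\,N^{\alpha}\le\mathcal M(\kappa)\le2^{15}\,\frac{\kappa^7}{\alpha}\,N^{\alpha}.$$

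(ii) *For every $\kappa\ge2$, with $\Lambda=\min\{\kappa,\,2+\ln N\}$,*
$$2^{-23}\Lambda^{-3}\le\frac{\mathcal M(\kappa)}{\kappa N^{\alpha}}\le2^{16}\big(\Lambda^6+\ln^2(5\kappa)\big).$$

Thus $\kappa N^\alpha$ describes the worst case up to constants when $\kappa$ is fixed, and up to $\ln^2(5\kappa)$ when $N$ is fixed. For $\kappa,N\ge2$ varying together, it does so up to factors polylogarithmic in $\kappa N$. We do not claim that the powers of $\Lambda$ or of the logarithm are optimal.

Since $\rho(P_DD)\le\operatorname{tr}(P_DD)\le n\rho(P_DD)$, the uniform bound in Proposition 1 can be tested on the single rational function $\operatorname{tr}(P_DD)$. By Theorem 2, no estimate free of $N$, such as (4), can hold for $M$.

The dependence on the margin is already visible in two dimensions. For $0<\epsilon\le1$ and $Q=I$,
$$A=\begin{bmatrix}-\epsilon&1\\0&-1\end{bmatrix}\quad\text{gives}\quad (P_DD)_{2,2}=\frac12+\frac{d_1}{2\epsilon(\epsilon d_1+d_2)}.$$
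Here $\epsilon/2\le\mu\le\epsilon$ and $M\ge1/(2\epsilon^2)$, whereas Proposition 1 gives only a lower bound of order $1/\epsilon$.

The four lemmas used below are proved in the Appendix.

*Proof of Theorem 1.*

**Step 1: a finite $m$ implies robustness.** Suppose $m<\infty$. Let $B$ be real with $A+B$ not block $D$-stable, and put $\epsilon=\|B\|>0$. By continuity, there are $D\in\mathcal D_{\rm blk}$, $\tau\in(0,1]$, $\omega\ge0$ and a unit vector $z$ with $D(A+\tau B)z=\mathrm i\omega z$.

Put $\tilde D=(\omega D^{-1}+\epsilon I)^{-1}\in\mathcal D_{\rm blk}$ and
$$r=(\mathrm i\tilde D^{-1}-A)z=\tau Bz+\mathrm i\epsilon z.$$
Then $\|r\|\le2\epsilon$, so $\|\tilde D^{1/2}r\|\le2\sqrt\epsilon$ and $z^*\tilde D^{-1}z\le\|A\|+2\epsilon$. Since $\tilde DAz=\mathrm iz-\tilde Dr$, equations (2) and (3) give
$$\lambda_{\min}(Q)\le z^*Qz=2\operatorname{Re}\,z^*P_{\tilde D}\tilde Dr\le4m\sqrt{\epsilon(\|A\|+2\epsilon)}.$$
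Taking the infimum over $B$ and using $\mu\le\|A\|$, we get $\lambda_{\min}(Q)\le7m\sqrt{\mu\|A\|}$. Hence $\mu>0$, and the lower bound in (4) holds.

From now on assume $\mu>0$. The remaining claims are invariant under positive scaling of $A$ and $Q$. We therefore take $\|A\|=\|Q\|=1$, so that $\mu=1/\kappa$.

**Step 2: the upper bound in (4).** The margin concerns real perturbations only, but it controls the complex resolvent.

**Lemma 1.** *If $\mu(A)>0$, then $\|A\|\,\|R_D(s)\|\le\gamma:=\sqrt{40}\,\kappa^2$ for all $D\in\mathcal D_{\rm blk}$ and $\operatorname{Re}s\ge0$.*

We use the strict bounded real lemma [16]: if $F$ is Hurwitz and $\sup_\omega\|(\mathrm i\omega I-F)^{-1}G\|<\gamma'$, then some $S>0$ satisfies
$$F^{\sf T}S+SF+I+\gamma'^{-2}SGG^{\sf T}S<0.$$
Take $F=DA$, $G=D$ and any $\gamma'>\gamma$. Comparison with (2) gives $P_D\le S$. Evaluating the inequality on a unit vector $x$ gives $\gamma'^{-2}\|DSx\|^2\le2\|DSx\|$. Therefore
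$$\rho(P_DD)\le\rho(SD)\le\|SD\|\le2\gamma'^2.$$
Letting $\gamma'\downarrow\gamma$ yields $m\le80\kappa^4$. This completes the proof of (4) and of the equivalence.

**Step 3: the bound (5).** We decompose the state by time scale, using the following estimate.

**Lemma 2.** *Let $\kappa\ge1$. Let $0=G_0,G_1,\dots,G_q=I$ be real matrices with $G_jG_k=G_{\min(j,k)}$ and $\|G_k\|\le\kappa$. Then, for every $x$,*
$$\sum_{k=1}^q\|(G_k-G_{k-1})x\|^2\le64\,\kappa^3q^{\alpha(\kappa)}\|x\|^2.$$

Fix $D$. For $k\in\mathbb Z$, let $V_k$ be the coordinate subspace formed by the blocks with $d_i\ge4^{-k}$. Let $J_k$ be its inclusion into $\mathbb R^n$, and define
$$F_k=J_k(J_k^{\sf T}AJ_k)^{-1}J_k^{\sf T}A,$$
with $F_k=0$ if $V_k=\{0\}$. This is the projection onto $V_k$ along $\{x\mid Ax\perp V_k\}$. The ranges increase with $k$ and the kernels decrease, so $F_jF_k=F_{\min(j,k)}$. Proposition 2(i) gives $\|F_k\|\le\kappa$. At most $N$ of the differences $F_k-F_{k-1}$ are nonzero, and they sum to $I$.

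Take real unit vectors $x,y$, and set $x_k=(F_k-F_{k-1})x$ and $y_k=(F_k-F_{k-1})y$. Since $y_j\in V_j$ and $Ax_k\perp V_{k-1}$,
$$\|D^{-1/2}y_j\|\le2^j\|y_j\|,\qquad\|D^{1/2}Ax_k\|\le2^{1-k}\|x_k\|.$$
With $Z=P_DDA$, inequality (3) gives
$$|y_j^{\sf T}Zx_k|\le2m\,2^{j-k}\|y_j\|\|x_k\|.$$
We use this estimate when $j\le k$. When $j>k$, we first use (2) to write $y_j^{\sf T}Zx_k=-y_j^{\sf T}Qx_k-x_k^{\sf T}Zy_j$, and then apply the estimate to the last term. Summing,
$$\Big|y^{\sf T}Zx+\sum_{j>k}y_j^{\sf T}Qx_k\Big|\le2m\sum_{j,k}2^{-|j-k|}\|y_j\|\|x_k\|\le384\,m\kappa^3N^\alpha. \tag{7}$$
The last step uses $\sum_l2^{-|l|}=3$, Cauchy–Schwarz, and Lemma 2.

It remains to bound the triangular sum. Number the nonzero differences consecutively, and append zeros until there are $2^p$ of them, where $p=\lceil\log_2N\rceil$. For $1\le l\le p$, cut $\{1,\dots,2^p\}$ into equal consecutive intervals $I_{l,1},\dots,I_{l,2^l}$. Each pair $k<j$ lies in $I_{l,2a-1}\times I_{l,2a}$ for exactly one $(l,a)$.

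For fixed $l$, the sums of the $x_k$ over these intervals are the increments of a chain of $2^l$ projections, and likewise for $y$. By Cauchy–Schwarz and Lemma 2, level $l$ contributes at most $64\kappa^32^{l\alpha}$ in absolute value.

Put $\ell=1+\int_1^Nt^{\alpha-1}dt$, so that $\ell\ge N^\alpha$. For $l\ge2$ we have $2^{l\alpha}\le6\int_{2^{l-2}}^{2^{l-1}}t^{\alpha-1}dt$, and hence $\sum_{l=1}^p2^{l\alpha}\le6\ell$. Together with (7), this gives
$$\|Z\|\le384\,\kappa^3(1+m)\,\ell\le2^{15}\kappa^7\ell.$$
Finally, $\mu\|P_DD\|\le\mu\|A^{-1}\|\|Z\|\le\|Z\|$, which proves (5).

**Step 4: the bound (6).** Here we use the fact that the resolvent can greatly exceed $\kappa$ only on a small set of frequencies.

**Lemma 3.** *If $\|A\|=1$ and $\mu>0$, then for all $D\in\mathcal D_{\rm blk}$ and all real $b$ with $\|b\|\le1$,*
$$\int_0^\infty\|\operatorname{Im}R_D(\mathrm i\omega)b\|\,\frac{d\omega}\omega\le190\,N\kappa\ln^2(5\kappa).$$

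Write $R=R_D(\mathrm i\omega)$. We have $(\mathrm i\omega I-DA)^{-1}=RD^{-1}$ and $\mathrm i\omega RD^{-1}=I+RA$. Parseval's identity and conjugate symmetry in $\omega$ give
$$P_DD=\frac1{2\pi}\int_{-\infty}^\infty(RD^{-1})^*QR\,d\omega=-\frac1\pi\int_0^\infty\operatorname{Im}\big[(I+RA)^*QR\big]\frac{d\omega}\omega. \tag{8}$$

Take real unit vectors $a,b$. Put $b'=Aa$, $Rb=x+\mathrm iy$ and $Rb'=x'+\mathrm iy'$. Then
$$a^{\sf T}\operatorname{Im}\big[(I+RA)^*QR\big]b=a^{\sf T}Qy+x'^{\sf T}Qy-y'^{\sf T}Qx. \tag{9}$$
Choose an orthonormal basis $\{u_l\}$ of $\operatorname{span}\{x,y,x',y'\}$ that diagonalizes the compression of $Q$, with eigenvalues $q_l\in[0,1]$. The last two terms of (9) sum to $\sum_lq_lc_l$, where
$$c_l=(u_l^{\sf T}x')(u_l^{\sf T}y)-(u_l^{\sf T}y')(u_l^{\sf T}x)=u_l^{\sf T}R\big[(u_l^{\sf T}y)b'-(u_l^{\sf T}y')b\big].$$
Each $c_l$ is real, so Proposition 2(ii) gives $|c_l|\le\kappa(|u_l^{\sf T}y|+|u_l^{\sf T}y'|)$. There are at most four basis vectors. Hence (9) is at most $3\kappa\|y\|+2\kappa\|y'\|$ in absolute value.

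Applying Lemma 3 to $b$ and $b'$ in (8), we obtain
$$\|P_DD\|\le\frac{950}{\pi}N\kappa^2\ln^2(5\kappa).$$
This proves (6). ∎

*Proof of Theorem 2.*

**Upper bounds.** The right sides of (5) and (6) increase with $\kappa$, and $\ell\le N^\alpha/\alpha$. This gives the upper bound in (i).

For (ii), put $L=2+\ln N$. If $2\le\kappa\le L$, use (i) and $\alpha\ge2/3$. If $\kappa>L$, then $N\le\mathrm eN^\alpha$ by (1), and we use (6).

**Lower bounds.** These rest on the following construction.

**Lemma 4.** *For every $\kappa>1$ and integer $\nu\ge1$, there is $A_1\in\mathbb R^{\nu\times\nu}$ with $\|A_1\|\le1$ and $A_1+A_1^{\sf T}\le-\frac2\kappa I$ such that, for scalar blocks and $Q=I$,*
$$M(A_1)\ge2^{-15}\,\frac{\kappa-1}{\kappa^{2}}\,\nu^{\alpha(\kappa)}.$$

The bound on the symmetric part gives $\|(s\Delta^{-1}-A_1)^{-1}\|\le\kappa$ for all positive diagonal $\Delta$ and $\operatorname{Re}s\ge0$. In general, a uniform resolvent bound $c$ of this kind implies $\mu\ge1/c$.

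A matrix of order at most $N$ with scalar blocks can be embedded in the given partition. Place its coordinates in distinct blocks, and use $-I$ on the remaining coordinates. This preserves any norm or resolvent bound that is at least one. It does not decrease $M$, because (2) decouples. Taking $\nu=N$ therefore proves (i). Part (ii) follows from (i) when $2\le\kappa\le4L$, since then $\kappa\le4\Lambda$.

Now let $\kappa>4L$. Take $A_1$ from Lemma 4, with $L$ in place of $\kappa$ and with $\nu=\lfloor N/2\rfloor\ge N/3$. By (1), $\nu^{\alpha(L)}\ge\nu/\mathrm e$, so
$$M(A_1)\ge\frac{2^{-16}N}{3\mathrm eL}.$$
Set $\epsilon=4L/\kappa$ and
$$A=\begin{bmatrix}-\epsilon I&I\\0&A_1\end{bmatrix}.$$
Then $\|A\|\le2$, and block triangular inversion bounds the resolvent by $2L/\epsilon=\kappa/2$. After embedding, we thus have $\mu(A)\ge2/\kappa$ and $\kappa(A)\le\kappa$.

Fix a positive diagonal $\Delta$, take $D=\operatorname{blkdiag}(dI,\Delta)$, and let $d\to\infty$. By Theorem 1, $P_DD$ has a limit point $X$. Symmetry of $P_D$ shows that $X_{12}=0$ and that $X_{11}$ and $X_{22}\Delta^{-1}$ are symmetric. The blocks of $XA+A^{\sf T}X^{\sf T}=-I$ then give, in turn,
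$$X_{11}=\frac{I}{2\epsilon},\qquad X_{21}=\frac{I}{2\epsilon^2},\qquad X_{22}A_1+A_1^{\sf T}X_{22}^{\sf T}=-(1+\epsilon^{-2})I.$$
By uniqueness, $X_{22}=(1+\epsilon^{-2})P_\Delta\Delta$, where $P_\Delta$ solves (2) for $A_1$. Taking the supremum over $\Delta$,
$$\mu(A)M(A)\ge\frac{2M(A_1)}{\kappa\epsilon^2}=\frac{\kappa M(A_1)}{8L^2}\ge2^{-23}\,\frac{\kappa N}{L^3}.$$
Since $\Lambda=L$ and $N\ge N^\alpha$, this proves (ii). ∎

## IV. Application to Decentralized Integral Control of LTI Systems

As in [1], consider a plant with $N$ input–output channels and local integrators,
$$\dot x=A_px+B^uu+B^ww,\qquad e=Cx+D^uu+D^ww,$$
$$\dot\eta_i=-\varepsilon_ie_i,\qquad u_i=K_i\eta_i,\qquad i\in\sigma.$$
The set $\sigma\subset\mathcal I_N$ lists the closed loops. The disturbance $w$ and the inputs $u_i$ with $i\notin\sigma$ are constant. For Hurwitz $A_p$ and $K=\operatorname{blkdiag}(K_1,\dots,K_N)$, define
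$$H=(CA_p^{-1}B^u-D^u)K,\qquad W(s)=C(sI-A_p)^{-1}A_p^{-1}B^uK,$$
and let $\beta=\sup_{\operatorname{Re}s\ge0}\|W(s)\|$.

### A. Main Stability Result

By [1, Theorem 2], robust block $D$-stability of $H$ guarantees that some threshold on the gains works for all $\sigma$. A standard small-gain argument, combined with Lemma 1, gives its size.

**Theorem 3.** *Let $A_p$ be Hurwitz and $H$ robustly block $D$-stable. For every $\sigma\subset\mathcal I_N$, the closed loop has a unique, exponentially stable equilibrium whenever*
$$0<\varepsilon_i<\varepsilon^\star=\frac1{8\,\kappa(H)^2\beta},\qquad i\in\sigma,$$
*with $\varepsilon^\star=\infty$ if $\beta=0$.*

*Proof.* The case $\sigma=\emptyset$ is clear. Otherwise, let $\mathcal E=\operatorname{blkdiag}(\varepsilon_iI)_{i\in\sigma}$ and fix $s$ with $\operatorname{Re}s\ge0$. We have
$$\big(C(sI-A_p)^{-1}B^u+D^u\big)K=-H+sW(s).$$
By a Schur complement, $s$ is a closed-loop eigenvalue only if $s\mathcal E^{-1}-H_{\sigma,\sigma}+sW_{\sigma,\sigma}(s)$ is singular.

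Proposition 2(i) gives $\kappa(H_{\sigma,\sigma})\le\kappa(H)$. For $R=(s\mathcal E^{-1}-H_{\sigma,\sigma})^{-1}$, Lemma 1 then yields
$$\|sR\|=\|(I+RH_{\sigma,\sigma})\mathcal E\|\le8\,\kappa(H)^2\|\mathcal E\|.$$
Thus $\|sRW_{\sigma,\sigma}(s)\|<1$, and the matrix in question is nonsingular. The closed-loop state matrix is therefore Hurwitz. ∎

### B. Example

Take $A_1$ from Lemma 4 with $\kappa=2$ and $\nu=N$. Let $A_p=-I$, $B^u=K=I$, $C=-A_1$ and $D^u=0$. Then $H=A_1$ and $W(s)=A_1/(s+1)$, so $\beta\le1$.

The constant $M(H)$, which enters the threshold in [1], is at least $2^{-17}N^{2/3}$ for $Q=I$. Nevertheless, Theorem 3 certifies all gains in $(0,1/32)$, for every $N$ and every set of closed loops.

## V. Conclusion

The Lyapunov characterization of robust block $D$-stability holds with the spectral radius in place of the norm, and in that form its constants are independent of dimension. For the norm, with $Q=I$ and $\kappa,N\ge2$, the worst case of $\mu M$ is $\kappa N^{(2/\pi)\arccos(1/\kappa)}$ up to polylogarithmic factors, and up to constants for fixed $\kappa$. We have not determined the exact logarithmic factors as $\kappa\to\infty$.

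## Appendix: Supporting Proofs

*Proof of Lemma 1.* Normalize $\|A\|=1$. By continuity, conjugate symmetry and the maximum principle, it suffices to treat $s=\mathrm i\omega$ with $\omega>0$.

Put $E=\omega D^{-1}$, and let $z=x+\mathrm iy$ be a unit vector. Multiplying by a phase, we may assume $z^{\sf T}z\ge0$. Then $x\perp y$ and $\eta:=\|y\|\le\|x\|$. Write
$$(\mathrm iE-A)z=r_1+\mathrm ir_2,\qquad r_1=-Ey-Ax,\qquad r_2=Ex-Ay,$$
and let $\epsilon$ be the norm of this vector.

If $\eta>0$, the real matrix $B=r_1x^{\sf T}/\|x\|^2+r_2y^{\sf T}/\eta^2$ satisfies $(\mathrm iE-A-B)z=0$. Its Frobenius norm is at most $\epsilon/\eta$. Hence $\eta\le\epsilon/\mu$, which also holds if $\eta=0$.

Let $\Pi$ be the coordinate projection onto the blocks where $E\le I$. Then
$$\|(I-\Pi)x\|\le\|Ex\|\le\eta+\epsilon,\qquad\|\Pi Ax\|\le\|\Pi Ey\|+\epsilon\le\eta+\epsilon.$$
By Proposition 2(i), $\mu\|\Pi x\|\le\|\Pi A\Pi x\|\le2(\eta+\epsilon)$. Since $\mu\le1$,
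$$\frac{\mu^2}2\le\mu^2\|x\|^2\le5(\eta+\epsilon)^2\le\frac{20\,\epsilon^2}{\mu^2}.$$
Thus $\epsilon\ge\mu^2/\sqrt{40}$. ∎

*Proof of Lemma 2.* Assume $x\ne0$. Put $x_k=(G_k-G_{k-1})x$ and $\xi(\zeta)=\sum_k\zeta^kx_k$. The nonzero $x_k$ are linearly independent, so $w=\|\xi\|^2$ is a strictly positive trigonometric polynomial on $\mathbb T$. The sum to be bounded equals $\int_{\mathbb T}w$.

Set $G_l=0$ for $l<0$ and $G_l=I$ for $l>q$. For complex vectors $u\in\operatorname{ran}G_l$ and $u'\in\ker G_l$, we have $\|u\|\le\kappa\|u+\lambda u'\|$ for all $\lambda\in\mathbb C$. Minimizing over $\lambda$ gives $|u^*u'|\le\sin\theta\,\|u\|\|u'\|$.

Let $p$ and $p'$ be scalar trigonometric polynomials with nonnegative and negative frequencies, respectively. The $l$th Fourier coefficient of $p\xi$ lies in $\operatorname{ran}G_l$, and that of $p'\xi$ lies in $\ker G_l$. By Parseval and Cauchy–Schwarz,
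$$\Big|\int_{\mathbb T}p\,\overline{p'}\,w\Big|\le\sin\theta\,\Big(\int_{\mathbb T}|p|^2w\Big)^{1/2}\Big(\int_{\mathbb T}|p'|^2w\Big)^{1/2}. \tag{10}$$

By the Fejér–Riesz theorem, $w=|f|^2$ for a polynomial $f$ without zeros in the closed disc. The functions $pf$ are dense in $H^2$, and the functions $p'\bar f$ are dense in $(H^2)^\perp$. So (10) says that the Hankel operator with symbol $\bar f/f$ has norm at most $\sin\theta$.

Nehari's theorem [17] states that this norm is the minimum $L^\infty$ distance from the symbol to $H^\infty$. Choose $h_0\in H^\infty$ with $|\bar f/f-h_0|\le\sin\theta$, and put $h=f^2h_0$. Then
$$|w-h|\le w\sin\theta\ \text{ a.e. on }\mathbb T,\qquad |h|\le2|f|^2\ \text{ in the disc}.$$
In particular,
$$\int_{\mathbb T}w\le\frac{\operatorname{Re}h(0)}{1-\sin\theta}\le2\kappa^2|h(0)|. \tag{11}$$

By the Poisson formula, $\operatorname{Re}h>0$ and $|\arg h|\le\theta$ throughout the disc. If $\theta>0$, then $\Psi=h^{1/\alpha}$ has nonnegative real part. The Schwarz–Pick lemma gives $|\Psi'/\Psi|\le2/(1-|\zeta|^2)$, and integration yields
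$$|h(0)|\le\Big(\frac{1+r}{1-r}\Big)^{\alpha}|h(r)|,\qquad0\le r<1. \tag{12}$$
If $\theta=0$, then $h$ is constant and (12) still holds.

Summation by parts gives $\xi(\zeta)=\zeta^qx+\sum_{k=1}^{q-1}(\zeta^k-\zeta^{k+1})G_kx$. Since $\operatorname{Re}(1-\zeta)\ge0$, on $\mathbb T$ we have
$$|f(\zeta)|\le(1+\kappa q|1-\zeta|)\|x\|\le\sqrt2\,|1+\kappa q(1-\zeta)|\,\|x\|.$$
The maximum principle extends the outer inequality to the disc. At $r=1-1/(\kappa q)$ it gives $|h(r)|\le16\|x\|^2$. By (11) and (12),
$$\int_{\mathbb T}w\le32\,\kappa^2(2\kappa q)^\alpha\|x\|^2\le64\,\kappa^3q^\alpha\|x\|^2.\qquad∎$$

*Proof of Lemma 3.* For $\operatorname{Re}s\ge0$, write $g(s)=R_D(s)b=x+\mathrm iy$. Decompose $x=x_\perp+ty$ with $t$ real and $x_\perp\perp y$. Proposition 2(ii) with $u=x_\perp$ gives $\|x_\perp\|\le\kappa$.

If the analytic function $g^{\sf T}g$ is real at $s$, then $x\perp y$, and so $g^{\sf T}g\le\kappa^2$. The principal square root
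$$\Phi=\sqrt{2\kappa^2-g^{\sf T}g}$$
is therefore analytic with positive real part on the closed right half-plane. We have $\Phi(s)\le\sqrt2\kappa$ for real $s>0$, and $|\Phi|\le7\kappa^2$ by Lemma 1. With $c=(2\kappa^2-\|x_\perp\|^2)^{1/2}$,
$$\Phi^2=\big(c-(t+\mathrm i)\|y\|\big)\big(c+(t+\mathrm i)\|y\|\big).$$
Both factors have modulus at least $\|y\|$, so $\|y\|\le|\Phi|$.

For $0<p<1$, we have $\operatorname{Re}\Phi^p\ge\cos(p\pi/2)|\Phi|^p\ge(1-p)|\Phi|^p$. The Poisson kernel at a point $\omega_0>0$ is at least $2/(5\pi\omega)$ on $[\omega_0/2,2\omega_0]$. Hence
$$\int_{\omega_0/2}^{2\omega_0}|\Phi(\mathrm i\omega)|\,\frac{d\omega}\omega\le(7\kappa^2)^{1-p}\,\frac{5\pi}2\,\frac{(\sqrt2\kappa)^p}{1-p}\le31\,\kappa\ln(5\kappa), \tag{13}$$
where the last step takes $1-p=1/\ln(5\kappa)$.

With $\gamma$ as in Lemma 1, let $\Omega=\bigcup_i[d_i\gamma^{-2},d_i\gamma^2]$. This set is covered by $N\lceil\log_2\gamma^2\rceil\le6N\ln(5\kappa)$ intervals of the form in (13). It contributes at most $186N\kappa\ln^2(5\kappa)$ to the integral.

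For the remaining frequencies, put $R=R_D(\mathrm i\omega)$ and $t_i=\omega/d_i$, and let $\Pi_i$ project onto block $i$. The resolvent identity gives
$$\operatorname{Im}R=-\sum_it_iR\,\Pi_i\bar R.$$
From $\mathrm i\omega RD^{-1}=I+RA$ and $\mathrm i\omega D^{-1}R=I+AR$, both $\|R\Pi_i\|$ and $\|\Pi_i\bar R\|$ are at most $\min\{\gamma,2\gamma/t_i\}$. Thus
$$\|\operatorname{Im}R\|\le4\gamma^2\sum_i\min\{t_i,1/t_i\}.$$
The integral of this bound against $d\omega/\omega$ outside $\Omega$ is at most $8N$. Adding the two contributions proves the lemma. ∎

*Proof of Lemma 4.* For $\nu=1$, take $A_1=-1$. Otherwise, let $q=\lfloor\nu/2\rfloor$.

*Construction.* Define $2\pi$-periodic functions by
$$v(t)=\min\{\alpha t-\theta,\ \theta\},\qquad b(t)=\mathrm e^{\mathrm iv(t)},\qquad0\le t<2\pi.$$
Identify $\mathbb C^q$ with the polynomials in $\mathrm e^{\mathrm it}$ of degree less than $q$, inside $L^2(\mathbb T)$. Let $T$ be the compression of multiplication by $b$ to this subspace. Then $\|T\|\le1$ and $T+T^*\ge2\cos\theta\,I$. Put
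$$A_1=-\begin{bmatrix}\operatorname{Re}T&-\operatorname{Im}T\\\operatorname{Im}T&\operatorname{Re}T\end{bmatrix},$$
and append a diagonal entry $-1$ if $\nu$ is odd. This matrix satisfies the two required inequalities. In particular $\mu(A_1)>0$, so $M=M(A_1)$ is finite.

*A triangular limit.* Use $D=\operatorname{blkdiag}(\Delta,\Delta)$ on the first $2q$ coordinates, with $\Delta=\operatorname{diag}(1,d,\dots,d^{q-1})$. There (2) is the real form of $T^*\Delta P+P\Delta T=I$ with $P=P^*$, and $\|P\Delta\|\le M$. Moreover,
$$(P\Delta)_{jk}=d^{\,k-j}\,\overline{(P\Delta)_{kj}}.$$
A limit point $X$ of $P\Delta$ as $d\downarrow0$ is therefore lower triangular with real diagonal, and
$$XT+T^*X^*=I,\qquad\|X\|\le M. \tag{14}$$

*Localization.* Let $\langle t\rangle=\operatorname{dist}(t,2\pi\mathbb Z)$, and put
$$\phi(\tau)=\sqrt{\frac2{q+1}}\ \sum_{j=0}^{q-1}\sin\frac{\pi(j+1)}{q+1}\,\mathrm e^{\mathrm ij\tau}.$$
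Its coefficients form the lowest unit eigenvector of the tridiagonal matrix with entries $(-1,2,-1)$. Hence $\|(1-\mathrm e^{\mathrm i\tau})\phi\|_{L^2}=2\sin\frac\pi{2(q+1)}$, and so $\|\langle\tau\rangle\phi\|_{L^2}\le10/\nu$.

Let $k_t=\phi(\cdot-t)\in\mathbb C^q$ and $\chi(t)=k_t^*Xk_t$. By the structure of $X$, $\chi$ is a polynomial in $\mathrm e^{\mathrm it}$ with real constant term.

The function $v$ has oscillation $\pi\alpha$ and is $\alpha$-Lipschitz away from its jump at $0$. Thus
$$|b(\tau)-b(t)|\le\pi\alpha\min\{1,\langle\tau-t\rangle/\langle t\rangle\}.$$
It follows that
$$\|Tk_t-b(t)k_t\|\le\delta(t):=\pi\alpha\min\Big\{1,\frac{10}{\nu\langle t\rangle}\Big\}.$$
Testing (14) on $k_t$ gives
$$\big|1-2\operatorname{Re}\big(b(t)\chi(t)\big)\big|\le2M\delta(t). \tag{15}$$

*A weight that removes $\chi$.* Put $\lambda=\tan(\theta/2)$, and define on the disc
$$g(\zeta)=(1-\zeta)^\alpha\exp\Big(\frac{\mathrm i\theta}2-\frac{2\mathrm i\alpha}\pi\sum_{k\text{ odd}}\frac{\zeta^k}{k^2}\Big),\qquad r(\zeta)=-\mathrm i\,\frac{1+\zeta}{1-\zeta}-\lambda.$$
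The sums here run over positive odd $k$. For $0<t<2\pi$, write $\mathsf s=\sin(t/2)$ and $\mathsf c=\cos(t/2)$. Using
$$1-\mathrm e^{\mathrm it}=2\mathsf s\,\mathrm e^{\mathrm i(t-\pi)/2},\qquad\langle t\rangle=\frac\pi2-\frac4\pi\sum_{k\text{ odd}}\frac{\cos kt}{k^2},$$
we find that the boundary value of $gr$ is $b(t)z(t)$, where
$$z(t)=(2\mathsf s)^\alpha\mathrm e^{u(t)}\Big(\frac{\mathsf c}{\mathsf s}-\lambda\Big),\qquad u(t)=\frac{2\alpha}\pi\sum_{k\text{ odd}}\frac{\sin kt}{k^2}.$$
The function $z$ is real. Since $|u|\le1$, it satisfies $|z(t)|\le2\pi\mathrm e\,\langle t\rangle^{\alpha-1}$.

The product $gr$ is $(1-\zeta)^{\alpha-1}$ times a bounded analytic function, so it lies in $H^1$. Its value at the origin is $-\mathrm i/\cos(\theta/2)$, which is purely imaginary. The mean value property, applied to $gr\chi$ and to $gr$, gives
$$\int_0^{2\pi}z\operatorname{Re}(b\chi)\,dt=0,\qquad\int_0^{2\pi}z\cos v\,dt=0. \tag{16}$$
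By the first identity, (15) and (1),
$$\Big|\int_0^{2\pi}z\,dt\Big|\le2M\int_0^{2\pi}|z|\,\delta\,dt\le\frac{8\pi^2\mathrm e\,M}{1-\alpha}\Big(\frac{10}\nu\Big)^\alpha\le40\pi^3\mathrm e\,\kappa M\nu^{-\alpha}. \tag{17}$$

*The weight has nonzero mean.* Since $v=\theta$ on $[\pi,2\pi)$, the second identity in (16) gives
$$-\cos\theta\int_0^{2\pi}z\,dt=\int_0^\pi z\,(\cos v-\cos\theta)\,dt. \tag{18}$$
On $(0,\pi)$, the reflection $t\mapsto\pi-t$ preserves $u$ and $\cos v$, and it exchanges $\mathsf s$ and $\mathsf c$. Also,
$$\mathsf s^{\alpha-1}\mathsf c+\mathsf c^{\alpha-1}\mathsf s-\mathsf s^\alpha-\mathsf c^\alpha=(\mathsf c-\mathsf s)(\mathsf s^{\alpha-1}-\mathsf c^{\alpha-1})\ge0.$$
Since $\mathsf s^\alpha+\mathsf c^\alpha\ge1$ and $\cos\theta=(1-\lambda^2)/(1+\lambda^2)$, it follows that
$$z(t)+z(\pi-t)\ge\frac{1-\lambda}{\mathrm e}\ge\frac{\cos\theta}{2\mathrm e}.$$
The function $\cos v-\cos\theta$ is nonnegative, and by concavity its integral over $[0,\pi/2]$ is at least $\frac\pi4(1-\cos\theta)$. Thus (18) yields
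$$\Big|\int_0^{2\pi}z\,dt\Big|\ge\frac\pi{8\mathrm e}\Big(1-\frac1\kappa\Big).$$
Comparing this with (17), and using $320\pi^2\mathrm e^2<2^{15}$, proves the lemma. ∎
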